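# A Characterization of Learnability under Flow Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study next-state prediction in a discrete-time dynamical system when the learner competes with the best trajectory that a class of evolution functions generates from the initial state. Learnability under this benchmark, called Flow regret, was previously characterized only when each state has a bounded number of possible successors. We characterize it for every class on every state space. The minimax regret lies between $\mathrm D_T/2$ and $O(\sqrt{\mathrm D_T T})$ for a combinatorial parameter $\mathrm D_T$, and both rates occur. Our starting point is the principle of Raman and Tewari that predictable examples turn online learning into transductive learning. As consequences, we obtain the optimal regret of multiclass transductive online learning, determine the Flow regret of linear systems up to a logarithmic factor, and show that piecewise affine systems are learnable on the line but not in the plane.

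## 1 Introduction

Next-state prediction is a game of $T$ rounds between Nature and a learner. Nature first announces an initial state $x_0\in\mathcal X$. In round $t\in[T]$, the learner makes a possibly randomized guess $\hat x_t$, observes the true state $x_t$, and pays $\mathbb 1\{\hat x_t\ne x_t\}$. The learner knows a class $\mathcal F\subseteq\mathcal X^{\mathcal X}$ of *evolution functions*. In the realizable setting, the states form an orbit of some $f\in\mathcal F$. In the agnostic setting they are arbitrary, and there are two natural benchmarks. *Markovian regret* compares the learner with the one-step forecasts $f(x_{t-1})$. *Flow regret* compares it with the trajectory $f^t(x_0)$. The latter is the appropriate benchmark when a system evolves undisturbed but our observations of it may be corrupted.

Raman, Subedi, and Tewari (2024) developed the learning theory of this game. They characterized realizable learnability, and showed that the Littlestone dimension characterizes learnability under Markovian regret. For Flow regret, their Theorem 5.1 shows that learnability coincides with realizable learnability when the projections $\{f(x):f\in\mathcal F\}$ have uniformly bounded size. Their Theorem 5.2 shows that the equivalence can fail otherwise.

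These results leave open the basic question: *which classes are learnable under Flow regret?* The missing case is the typical one. Linear maps, the logistic family, and piecewise affine maps all have infinite projections.

We answer the question using an idea from online classification with predictions. Raman and Tewari (2024) showed that a learner who can forecast its future examples can pass the forecast to a transductive, or *offline*, learner and restart that learner whenever the forecast fails. At first this seems inapplicable here, because the future states are exactly what we cannot forecast. However, a Flow comparator never reads these states. Its input in round $t$ is the pair $(x_0,t)$, and these inputs can be forecast without error. Flow regret is therefore an offline classification problem with an arbitrary label space. Our contributions are as follows.

1. We define the *Flow dimension* $\mathrm D_T(\mathcal F)$ and show that the minimax Flow regret is between $\mathrm D_T(\mathcal F)/2$ and $O(\sqrt{\mathrm D_T(\mathcal F)T})$. Hence $\mathcal F$ is learnable exactly when $\mathrm D_T(\mathcal F)=o(T)$. The same proof removes the logarithmic gap in the multiclass transductive bounds of Hanneke et al. (2024).
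2. Using the restart argument, we show that the characterization persists when the comparator may resynchronize with the observed state $o(T)$ times. The condition $o(T)$ cannot be relaxed.
3. We bound the Flow dimension of standard families. Linear systems in $\mathbb R^n$ have Flow regret $\tilde\Theta(\sqrt{nT})$, and every finite-dimensional space of polynomial maps has Flow regret $O(T^{3/4})$. Piecewise affine maps with a fixed number $k\ge2$ of pieces are learnable in dimension one and in no higher dimension.

The main technical step is an upper bound free of logarithms and of the number of states. A spare factor of $\log T$ would be fatal, since the Flow dimension can be as large as $T/\log T$ for a learnable class. Appendix A discusses related work and the origin of each tool we use.

## 2 Preliminaries

Let $\mathcal X$ be an arbitrary nonempty set. All classes are nonempty. We write $f^t$ for the $t$-fold composition of $f$ and $x_{s:t}$ for $(x_s,\dots,x_t)$. Constants hidden in the formal statements are absolute.

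### 2.1 Flow Regret

The minimax Flow regret of $\mathcal F\subseteq\mathcal X^{\mathcal X}$ is
$$
\mathrm R_T(\mathcal F):=\inf_{\mathcal A}\sup_{x_{0:T}}\left(\mathbb E\Big[\sum_{t=1}^T\mathbb 1\{\hat x_t\ne x_t\}\Big]-\min_{f\in\mathcal F}\sum_{t=1}^T\mathbb 1\{f^t(x_0)\ne x_t\}\right).
$$
Here the learner $\mathcal A$ chooses $\hat x_t$ from $x_{0:t-1}$, and the expectation is over its randomness. We call $\mathcal F$ *Flow learnable* if $\mathrm R_T(\mathcal F)=o(T)$.

### 2.2 Offline Prediction

For a set of trajectories $\mathcal Z\subseteq\mathcal X^T$, let $\mathrm R(\mathcal Z)$ be the minimax regret against the benchmark $\min_{z\in\mathcal Z}\sum_t\mathbb 1\{z_t\ne x_t\}$. This is transductive online classification on one fixed sequence of examples, where $\mathcal Z$ is the set of labelings of that sequence. Put
$$
\mathcal Z_T(\mathcal F,x_0):=\{(f(x_0),\dots,f^T(x_0)):f\in\mathcal F\}.
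$$
The learner sees $x_0$ before it plays, so
$$
\mathrm R_T(\mathcal F)=\sup_{x_0}\mathrm R(\mathcal Z_T(\mathcal F,x_0)).\tag{1}
$$

A *tree* $\mathcal T$ assigns a finite nonempty set $A_t\subseteq\mathcal X$ to each history $x_{1:t-1}$. Its *random path* is generated by drawing each $x_t$ uniformly from $A_t$. Define
$$
\operatorname{val}(\mathcal T,\mathcal Z):=\mathbb E\left[\max_{z\in\mathcal Z}\sum_{t=1}^T\mathbb 1\{z_t=x_t\}-\sum_{t=1}^T\frac1{|A_t|}\right].
$$
The following form of minimax duality is proved in Appendix B.

**Lemma 1 (Exact value).** *For every $\mathcal Z\subseteq\mathcal X^T$, we have $\mathrm R(\mathcal Z)=\sup_{\mathcal T}\operatorname{val}(\mathcal T,\mathcal Z)$, and some learner attains this regret.*

### 2.3 The Flow Dimension

For $V\subseteq\mathcal X^T$, write $V^{t\to a}:=\{z\in V:z_t=a\}$.

**Definition 1 (Flow dimension).** A set $V$ *shatters* $\emptyset$ if $V\neq\emptyset$. It shatters a nonempty $I\subseteq[T]$, with $t=\min I$, if there are states $a\ne a'$ such that both $V^{t\to a}$ and $V^{t\to a'}$ shatter $I\setminus\{t\}$. Let $\mathrm D(V)$ be the largest size of a shattered set. The Flow dimension of $\mathcal F$ at horizon $T$ is
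$$
\mathrm D_T(\mathcal F):=\max_{x_0}\mathrm D(\mathcal Z_T(\mathcal F,x_0)).
$$

Thus the times are fixed in advance, while the two states offered at each time may depend on earlier choices. This is the level-constrained shattering of Hanneke et al. (2024), with the levels required to follow the clock. Induction on $|I|$ gives two facts. If $V$ shatters $I$, then so does every superset of $V$, and $|V|\ge2^{|I|}$.

**Remark.** It matters that the states outside $I$ are unconstrained. For $w\in\{0,1\}^{\mathbb N}$, let $f_w$ act on pairs $(t,c)$, where $c$ is a bit or an infinite binary word. Set $f_w(t,w)=(t+1,w_{t+1})$, and $f_w(t,c)=(t+1,w)$ for $c\ne w$. Any single transition identifies $w$, so this class has Littlestone dimension $1$. Yet its trajectories from $(0,0)$ shatter all even times. In the spirit of Theorem 5.2 of Raman, Subedi, and Tewari (2024), Nature can corrupt every state that would give $w$ away.

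## 3 Minimax Rates under Flow Regret

We begin with our main result.

**Theorem 2 (Minimax Flow regret).** *For every $\mathcal Z\subseteq\mathcal X^T$,*
$$
\tfrac12\mathrm D(\mathcal Z)\le\mathrm R(\mathcal Z)\le1200\sqrt{\mathrm D(\mathcal Z)\,T}.
$$
*By (1), every $\mathcal F\subseteq\mathcal X^{\mathcal X}$ therefore satisfies*
$$
\tfrac12\mathrm D_T(\mathcal F)\le\mathrm R_T(\mathcal F)\le1200\sqrt{\mathrm D_T(\mathcal F)\,T}.
$$

Three features deserve comment. First, the theorem places no restriction on the state space or the projections. Second, since $\mathrm D(\mathcal Z)\le\log_2|\mathcal Z|$, it recovers the bound $O(\sqrt{T\log|\mathcal Z|})$ that comes from counting trajectories. Third, Section 3.3 shows that neither inequality can be improved beyond its constant, for any value of the dimension. The characterization follows at once.

**Corollary 3 (Flow learnability).** *A class $\mathcal F$ is Flow learnable if and only if $\mathrm D_T(\mathcal F)=o(T)$.*

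The *level-constrained Littlestone dimension* of a hypothesis class is the supremum of $\mathrm D(\mathcal Z)$ over the sets $\mathcal Z$ of labelings that it induces on finite sequences of examples.

**Corollary 4 (Optimal offline regret).** *Let $\mathcal H$ have an arbitrary label space and level-constrained Littlestone dimension $d$, where $1\le d\le T$. Its minimax transductive online regret over $T$ rounds is $\Theta(\sqrt{dT})$.*

In practice, a simulation is occasionally reset to an observed state. A comparator with $m$ *restarts* chooses times $0=s_0<s_1<\dots<s_j<s_{j+1}=T$, with $j\le m$, and functions $f_0,\dots,f_j\in\mathcal F$. It predicts $f_i^{\,t-s_i}(x_{s_i})$ in rounds $t\in(s_i,s_{i+1}]$. Let $\mathrm R_T^m(\mathcal F)$ be the minimax regret against the best such comparator in hindsight. The case $m=0$ is Flow regret, and the case $m=T-1$ includes every Markovian comparator. Let $\overline{\mathrm R}$ be the least concave majorant on $[0,\infty)$ of $\ell\mapsto\mathrm R_\ell(\mathcal F)$, where $\mathrm R_0=0$.

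**Theorem 5 (Restarts).** *For every $\mathcal F$ and $1\le m<T$,*
$$
\mathrm R_T(\mathcal F)\le\mathrm R_T^m(\mathcal F)\le(m+1)\,\overline{\mathrm R}\Big(\frac T{m+1}\Big)+\sqrt{\frac{mT}2\ln\frac{eT}m}.
$$
*For any $m=o(T)$, it follows that $\mathrm R^m_T(\mathcal F)=o(T)$ if and only if $\mathrm D_T(\mathcal F)=o(T)$. On the other hand, one class has $\mathrm D_T=1$ for all $T$ and $\mathrm R_T^m\ge m/2$ whenever $m\le T/2$.*

Finally, we apply Theorem 2 to concrete systems.

**Theorem 6 (Standard families).** *Let $T\ge2$.*

*(i) For the linear maps of $\mathbb R^n$, with $2\le n\le T$, we have $\mathrm D_T=O(n\log T)$ and*
$$
\tfrac18\sqrt{nT}\le\mathrm R_T=O\big(\sqrt{nT\log T}\big).
$$

*(ii) Consider a $p$-dimensional affine space of polynomial maps $\mathbb R^n\to\mathbb R^n$ of degree at most $q$, with $p\geq1$ and $q\ge2$. Then $\mathrm D_T=O(\sqrt{pT\log q})$ and $\mathrm R_T=O((p\log q)^{1/4}T^{3/4})$.*

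*(iii) Consider the maps $\mathbb R\to\mathbb R$ that are polynomial of degree at most $q$ on each part of some partition into at most $k$ intervals, with $q\ge1$ and $k\ge2$. Then*
$$
\mathrm D_T=O\Big(\frac{T\log(kq)}{\log T}\Big)\qquad\text{and}\qquad\mathrm R_T=O\left(T\sqrt{\frac{\log(kq)}{\log T}}\right).
$$

*(iv) For the maps of $\mathbb R^n$, $n\ge2$, that are affine on a halfspace and on its complement, we have $\mathrm D_T=T$ and $\mathrm R_T\ge T/2$.*

Part (ii) includes chaotic systems such as the logistic and Hénon families. The class in (iii) contains the thresholds, so it is not learnable under Markovian regret.

Sections 3.1 and 3.2 prove the upper bounds in Theorems 2 and 5, and Section 3.3 supplies the lower bounds. Theorem 6 is proved in Appendix C.

### 3.1 Proof of the upper bound in Theorem 2

Let $d=\mathrm D(\mathcal Z)$. If $d=0$, then $\mathcal Z$ is a single trajectory and the learner can follow it. Assume $d\ge1$.

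We construct forecasters that, given a little advice, are correct on most rounds where the best trajectory is correct. We then chain forecasters of increasing accuracy. For $\rho\in(0,1]$ and $0\le t\le T$, define
$$
W_t(V):=\sum_{\substack{I\subseteq\{t+1,\dots,T\}\\ V\text{ shatters }I}}\rho^{|I|}.
$$
This potential looks ahead to future rounds, and it is where we use the fact that the game is offline. It is nonincreasing in $t$, and it is at least $1$ when $V\ne\emptyset$.

**Lemma 7.** *For every $V\subseteq\mathcal X^T$, $t\in[T]$, and $a\ne a'$,*
$$
W_{t-1}(V)\ge(1-\rho)W_t(V)+\rho\,W_t(V^{t\to a})+\rho\,W_t(V^{t\to a'}).
$$

*Proof.* Let $\mathcal S$ and $\mathcal S'$ be the families of subsets of $\{t+1,\dots,T\}$ shattered by $V^{t\to a}$ and $V^{t\to a'}$. Every member of $\mathcal S\cup\mathcal S'$ is shattered by $V$. Inclusion–exclusion gives
$$
\sum_{I\in\mathcal S\cap\mathcal S'}\rho^{|I|}\ge W_t(V^{t\to a})+W_t(V^{t\to a'})-W_t(V).
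$$
For each $I\in\mathcal S\cap\mathcal S'$, the set $V$ shatters $\{t\}\cup I$. Hence $W_{t-1}(V)-W_t(V)$ is at least $\rho$ times the left side. ∎

---

**Algorithm 1: Forecaster$(\rho,\xi)$**

**Input:** trajectories $\mathcal Z$, rate $\rho$, advice $\xi\in\{0,1\}^T$.

**Initialize:** $V_0=\mathcal Z$.

For $t=1,\dots,T$:

1. Predict a state $e_t$ maximizing $a\mapsto W_t(V_{t-1}^{t\to a})$, with a fixed rule for ties.
2. Observe $x_t$.
3. If $\xi_t=1$, set $V_t=V_{t-1}^{t\to x_t}$. Otherwise, set $V_t=V_{t-1}$.

---

The maximum exists because $W_t$ takes finitely many values. Note that $e_t$ is a function of $x_{1:t-1}$ and $\xi_{1:t-1}$.

Fix $x_{1:T}$ and $z\in\mathcal Z$, and let $M=\{t:z_t=x_t\}$. Call round $t$ a *miss* if $t\in M$ and $e_t\ne x_t$. We generate *guided advice* sequentially: draw $\xi_t\sim\operatorname{Ber}(\rho)$ at a miss, and set $\xi_t=0$ otherwise.

**Lemma 8 (Forecaster guarantee).** *Let $L=\log_2W_0(\mathcal Z)$ and $0<\pi\le\min\{\rho,1/2\}$. Under guided advice, the expected number of misses is at most $L/\rho$, and*
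$$
\operatorname{KL}\big(\operatorname{Law}(\xi)\,\|\,\operatorname{Ber}(\pi)^{\otimes T}\big)\le L\ln(\rho/\pi)+2\pi T.
$$

*Proof.* Updates occur only in $M$, so $z\in V_t$ and $W_t(V_t)\ge1$ for all $t$. We claim that $Y_t:=2^{\xi_1+\dots+\xi_t}W_t(V_t)$ is a supermartingale. If $t$ is not a miss, then $Y_t\le Y_{t-1}$. If $t$ is a miss, write $V=V_{t-1}$. The choice of $e_t$ gives $W_t(V^{t\to x_t})\le W_t(V^{t\to e_t})$. By Lemma 7,
$$
(1-\rho)W_t(V)+2\rho\,W_t(V^{t\to x_t})\le W_{t-1}(V),
$$
which proves the claim.

It follows that $\mathbb E\,2^{\sum_t\xi_t}\le W_0(\mathcal Z)$, and Jensen's inequality gives $\mathbb E\sum_t\xi_t\le L$. The left side equals $\rho$ times the expected number of misses.

For the divergence, apply the chain rule. A miss contributes at most $\rho\ln(\rho/\pi)-\ln(1-\pi)$. Every other round contributes $-\ln(1-\pi)$. Summing and using $-\ln(1-\pi)\le2\pi$ finishes the proof. ∎

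By Lemma 1, it remains to bound $v:=\operatorname{val}(\mathcal T,\mathcal Z)$ for an arbitrary tree $\mathcal T$. We may assume $v\ge0$.

**Step 1: The scales.** Put $s=\sqrt{d/T}$, $J=\lfloor\log_2(1/s)\rfloor$, and $\pi=d/(2T)$. For $0\le j\le J$, put
$$
\rho_j=4^jd/T\le1,\qquad\lambda_j=2^js/8\le1/8.
$$
At rate $\rho_j$, the initial potential satisfies
$$
W_0(\mathcal Z)\le\sum_{i\le d}\binom Ti\rho_j^i\le\sum_{i\le d}\frac{(4^jd)^i}{i!}\le(4^je)^d.
$$
Thus $L\le2(j+1)d$ at this rate.

Draw a random path $x_{1:T}$ of $\mathcal T$. For each path, fix a trajectory in $\mathcal Z$ with the most agreements, and let $M$ be its set of agreements. Given the path, draw guided advice $\xi^0,\dots,\xi^J$ independently at the rates $\rho_0,\dots,\rho_J$. Call this joint law $Q$. Let $P$ be the law with the same random path, but with all advice bits i.i.d. $\operatorname{Ber}(\pi)$ and independent of the path. Both laws have finite support.

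Let $e^j_t$ be the predictions of Forecaster$(\rho_j,\xi^j)$, and let $C_j=\{t:e_t^j=x_t\}$. Lemma 8 gives
$$
\mu_j:=\mathbb E_Q|M\setminus C_j|\le2(j+1)T/4^j.\tag{2}
$$
It also shows that, given any path, the divergence of $\xi^j$ from $\operatorname{Ber}(\pi)^{\otimes T}$ is at most
$$
2(j+1)d\ln(2\cdot4^j)+d\le3(j+1)^2d.\tag{3}
$$

**Step 2: Comparing consecutive scales.** Define
$$
N_j=\sum_{t=1}^T\Big(\mathbb 1\{e_t^j=x_t\}-\frac{\mathbb 1\{e^j_t\in A_t\}}{|A_t|}\Big),\qquad\nu_j=\mathbb E_QN_j,
$$
with $C_{-1}=\emptyset$ and $N_{-1}=\nu_{-1}=0$. Fix $j$, and let $\delta_t=\mathbb 1\{t\in C_j\}-\mathbb 1\{t\in C_{j-1}\}$.

Write $\mathbb E_t$ for expectation under $P$ given $x_{1:t-1}$ and all the advice. Under this conditioning, the predictions in round $t$ are fixed and $x_t$ is uniform on $A_t$. Hence $N_j-N_{j-1}=\sum_t(\delta_t-\mathbb E_t\delta_t)$. Since $e^{y-y^2}\le1+y$ for $y\ge-1/2$,
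$$
\mathbb E_t\exp(\lambda_j\delta_t-\lambda_j^2\delta_t^2)\le1+\lambda_j\mathbb E_t\delta_t\le\exp(\lambda_j\mathbb E_t\delta_t).
$$
Iterating over $t$ and using $\sum_t\delta_t^2=|C_j\triangle C_{j-1}|$, we get
$$
\mathbb E_P\exp\big(\lambda_j(N_j-N_{j-1})-\lambda_j^2|C_j\triangle C_{j-1}|\big)\le1.
$$

Now apply the inequality $\mathbb E_QG\le\operatorname{KL}(Q\|P)+\ln\mathbb E_Pe^G$ to the marginals on $(x_{1:T},\xi^{j-1},\xi^j)$. By (3) and conditional independence, for $j\ge1$,
$$
\nu_j-\nu_{j-1}\le\lambda_j\,\mathbb E_Q|C_j\triangle C_{j-1}|+\frac{6(j+1)^2d}{\lambda_j}.\tag{4}
$$
For $j=0$, only $\xi^0$ is involved, and we obtain $\nu_0\le\lambda_0T+3d/\lambda_0\le25\sqrt{dT}$.

**Step 3: Bounding the distance between scales.** Lemma 8 says nothing about rounds outside $M$. However, a forecaster that is often correct on those rounds must have a large $\nu_j$. Precisely,
$$
\mathbb E_Q|C_j|\le\nu_j+\mathbb E_Q\sum_t\frac1{|A_t|}=\nu_j+\mathbb E_Q|M|-v.
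$$
Since $|C_j\triangle M|=|C_j|-|M|+2|M\setminus C_j|$, this gives
$$
0\le\mathbb E_Q|C_j\triangle M|\le\nu_j-v+2\mu_j.\tag{5}
$$
Let $\nu^\star=\max\{0,\nu_0,\dots,\nu_J\}$. Combining (2), (5), $v\ge0$, and the triangle inequality, we have for $j\ge1$ that
$$
\mathbb E_Q|C_j\triangle C_{j-1}|\le2\nu^\star+(20j+4)T/4^j.
$$

**Step 4: Summing over scales.** Substituting into (4) yields
$$
\nu_j-\nu_{j-1}\le2\lambda_j\nu^\star+2^{-j}\Big(\frac{5j+1}2+48(j+1)^2\Big)\sqrt{dT}.
$$
We have $\sum_{j\le J}2\lambda_j\le1/2$, and the coefficients of $\sqrt{dT}$ sum to $533.5$ over $j\ge1$. Together with the bound on $\nu_0$, this shows $\nu^\star\le\nu^\star/2+559\sqrt{dT}$. Hence $\nu^\star\le1118\sqrt{dT}$.

Finally, $J+1\le2^J$ and $2^J>1/(2s)$, so (2) gives $\mu_J\le4\sqrt{dT}$. By (5),
$$
v\le\nu_J+2\mu_J\le1126\sqrt{dT}.\qquad∎
$$

### 3.2 Proof of the upper bound in Theorem 5

If the restart times are known, the comparator's input in round $t$ is $(x_{s_i},t-s_i)$. A forecast of these inputs can fail only at a restart. We therefore follow the reduction of Raman and Tewari (2024), with one expert for each possible set of restart times.

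---

**Algorithm 2: Learner with restarts**

1. For each schedule $s_1<\dots<s_j$ with $j\le m$, create an expert. On the segment $(s_i,s_{i+1}]$, it runs a fresh optimal learner for $\mathcal Z_{s_{i+1}-s_i}(\mathcal F,x_{s_i})$.
2. Combine the experts' distributions using exponential weights. The loss of an expert is its probability of error.

---

Fix a comparator. The expert with the same schedule has regret against it of at most
$$
\sum_{i=0}^j\mathrm R_{s_{i+1}-s_i}(\mathcal F)\le(j+1)\overline{\mathrm R}\Big(\frac T{j+1}\Big)\le(m+1)\overline{\mathrm R}\Big(\frac T{m+1}\Big).
$$
Both inequalities hold because $\overline{\mathrm R}$ is concave and nonnegative. Exponential weights with $N$ experts and losses in $[0,1]$ has regret at most $\sqrt{(T/2)\ln N}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Here $N\le(eT/m)^m$, which gives the stated bound.

Suppose $\mathcal F$ is Flow learnable. For each $\varepsilon>0$, some function $\ell\mapsto\varepsilon\ell+c$ dominates $\mathrm R_\ell(\mathcal F)$, so $\overline{\mathrm R}(\ell)=o(\ell)$. Both terms of the bound are then $o(T)$ when $m=o(T)$. ∎

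### 3.3 Lower bounds

*Proof of the lower bound in Theorem 2.* Let $\mathcal Z$ shatter $I$. We build a tree as follows. At each time in $I$, offer the two states supplied by Definition 1, given the earlier choices in $I$. At every other time, offer one fixed finite set $A$.

Some $z\in\mathcal Z$ agrees with the path on all of $I$, and we can choose it as a function of the choices in $I$ alone. The rounds in $I$ then contribute $|I|/2$ to the value. If $\mathcal X$ is finite, take $A=\mathcal X$. For $t\notin I$, the state $x_t$ is independent of $z$, so the round contributes $0$ in expectation. If $\mathcal X$ is infinite, the rounds outside $I$ contribute at least $-T/|A|$, and we let $|A|\to\infty$. Lemma 1 completes the proof. ∎

We will use the following consequence of Khintchine's inequality:
$$
\text{the majority count in }\ell\text{ fair coin tosses has mean at least }\ell/2+\sqrt{\ell/8}.\tag{6}
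$$

**Theorem 9 (Tightness).** *For all $1\le d\le T$, there are classes $\mathcal F$ and $\mathcal F'$ with $\mathrm D_T(\mathcal F)=\mathrm D_T(\mathcal F')=d$, such that $\mathrm R_T(\mathcal F)=d/2$ and $\mathrm R_T(\mathcal F')\ge\sqrt{dT}/4$.*

*Proof.* Let $\mathcal X=\{0,\dots,T\}\times\{0,1\}$. For $w\in\{0,1\}^T$, set $f_w(t,\cdot)=(t+1,w_{t+1})$ for $t<T$, and $f_w(T,\cdot)=(T,0)$. Split $[T]$ into $d$ consecutive blocks, each of length at least $T/(2d)$. Let $\mathcal F$ use the words that vanish after position $d$, and let $\mathcal F'$ use the words that are constant on each block. Each class has $2^d$ members and shatters $d$ times from $(0,0)$, so each has Flow dimension $d$.

From any initial state, the trajectories of $\mathcal F$ differ in at most $d$ rounds, with two possible states in each. Guessing uniformly in these rounds and playing the common state in the others gives regret at most $d/2$. Theorem 2 gives equality. For $\mathcal F'$, use $x_0=(0,0)$ and $A_t=\{t\}\times\{0,1\}$. By (6), this tree has value at least $d\sqrt{T/(16d)}=\sqrt{dT}/4$. ∎

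*Proof of Corollary 4.* The upper bound is Theorem 2. The lower bound is the standard block argument, also used by Hanneke et al. (2024). Repeat the $i$th shattered example throughout the $i$th block. Label it at random with the two labels currently on offer, and continue along the majority label. By (6), the regret is at least $\sqrt{dT}/4$. ∎

*Proof of the lower bounds in Theorem 5.* The inequality $\mathrm R_T\le\mathrm R^m_T$ holds because a comparator need not restart. For the last claim, take $\mathcal X=[0,1]$ and $f_\theta(x)=\mathbb 1\{x\ge\theta\}$ with $\theta\in(0,1)$. There are at most two trajectories from each state, so $\mathrm D_T=1$.

Nature maintains a nonempty open interval of consistent thresholds. For $i\le m$, it draws $x_{2i-1}$ uniformly from $N$ points of this interval, draws $x_{2i}$ uniformly from $\{0,1\}$, and shrinks the interval accordingly. Later states are uniform on $N$ fixed points. The learner is correct at most $m/2+T/N$ times in expectation. A single $f_\theta$, restarted at times $1,3,\dots,2m-1$, is correct at least $m$ times. Letting $N\to\infty$ proves the claim. ∎

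## 4 Discussion

We characterized learnability under Flow regret by treating it as an offline problem whose examples are supplied by the clock. Two questions remain. First, Theorem 9 shows that the Flow dimension alone cannot determine the rate of each individual class. In particular, we do not know the optimal rates for the families in parts (ii) and (iii) of Theorem 6. Second, our learners are not computationally efficient, and they rely on exact equality of states. It would be valuable to obtain efficient learners, and to treat losses that reward approximately correct predictions.

## References

- J. Abernethy, A. Agarwal, P. Bartlett, and A. Rakhlin. A stochastic view of optimal regret through minimax duality. *COLT*, 2009.
- N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. *STOC*, 2021a.
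- N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021b.
- S. Ashkezari and S. Ben-David. Optimal multiclass online regret with arbitrary label spaces. arXiv:2610.32339, 2026.
- J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *JMLR*, 2007.
- S. Ben-David, E. Kushilevitz, and Y. Mansour. Online learning versus offline learning. *Machine Learning*, 1997.
- A. Block, M. Simchowitz, and R. Tedrake. Smoothed online learning for prediction in piecewise affine systems. arXiv:2301.11187, 2023.
- N. Cesa-Bianchi and G. Lugosi. On prediction of individual sequences. *Annals of Statistics*, 1999.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- T. Cover. Behavior of sequential predictors of binary sequences. *Fourth Prague Conference on Information Theory*, 1965.
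- E. Dogariu, A. Brahmbhatt, and E. Hazan. Universal learning of nonlinear dynamics. arXiv:2508.11990, 2025.
- U. Ghai, H. Lee, K. Singh, C. Zhang, and Y. Zhang. No-regret prediction in marginally stable systems. *COLT*, 2020.
- S. Hanneke, S. Moran, V. Raman, U. Subedi, and A. Tewari. Multiclass online learning and uniform convergence. *COLT*, 2023.
- S. Hanneke, V. Raman, A. Shaeiri, and U. Subedi. Multiclass transductive online learning. *NeurIPS*, 2024.
- S. Hanneke and H. Wang. Universal multiclass transductive online learning. arXiv:2605.30479, 2026.
- J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoretical Computer Science*, 1983.
- D. Kerr and H. Li. Independence in topological and C\*-dynamics. *Mathematische Annalen*, 2007.
- K. McGoff and A. Nobel. Empirical risk minimization and complexity of dynamical models. *Annals of Statistics*, 2020.
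- S. Moran, O. Sharon, I. Tsubari, and S. Yosebashvili. List online classification. *COLT*, 2023.
- V. Raman, U. Subedi, and A. Tewari. The complexity of sequential prediction in dynamical systems. arXiv:2402.06614, 2024.
- V. Raman and A. Tewari. Online classification with predictions. *NeurIPS*, 2024.

## A Additional Related Works

**Learning Dynamical Systems.** The closest work is Raman, Subedi, and Tewari (2024), whose model we adopt. Much of the remaining literature uses norm-based losses and structural assumptions on the system (Ghai et al., 2020; Dogariu et al., 2025). Block et al. (2023) handle piecewise affine systems by assuming smoothing noise, which rules out the binary search behind Theorem 6(iv). Theorem 6(iii) shows that, under Flow regret, no such assumption is needed on the line. Corollary 3 is reminiscent of the link between topological entropy and independence sets of positive density (Kerr and Li, 2007), and of the role of entropy in fitting dynamical models (McGoff and Nobel, 2020). The notions differ, since Theorem 6(ii) covers families of positive entropy.

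**Transductive Online Learning.** The offline model goes back to Ben-David et al. (1997). For two labels, the minimax regret on a fixed sequence is a Rademacher average (Cover, 1965; Cesa-Bianchi and Lugosi, 1999). Lemma 1 is an analogue for arbitrary alphabets, and a special form of the duality of Abernethy et al. (2009). For arbitrary label spaces, Hanneke et al. (2024) determined the worst-case transductive regret up to logarithmic factors, and Hanneke and Wang (2026) study universal rates. Worst-case transductive learnability allows Nature to repeat examples and requires a finite dimension. A clock never repeats, which is why Corollary 3 requires only sublinear growth.

**Proof Techniques.** The number of shattered sets was used as a potential by Alon et al. (2021b), and in the multiclass setting by Hanneke et al. (2024). Updating only on rounds where the comparator is correct is due to Hanneke et al. (2023). Alon et al. (2021a) obtained optimal binary regret by chaining randomized covers, and chaining through changes of measure appears in Audibert and Bousquet (2007). Ashkezari and Ben-David (2026) obtain optimal regret for ordinary online classification with arbitrary labels, also using minimax duality. Their setting is governed by the Littlestone dimension, which can be infinite when the level-constrained dimension is $1$. Discounting shattered sets at the same rate at which updates are thinned, as in Lemmas 7 and 8, is what lets us work with the smaller parameter. Appendix C uses online prediction with lists, as studied by Moran et al. (2023).

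## B Proof of Lemma 1

Against the random path of a tree, any learner is correct in round $t$ with conditional probability at most $1/|A_t|$. The path does not depend on the learner's guesses, so $\mathrm R(\mathcal Z)\ge\sup_{\mathcal T}\operatorname{val}(\mathcal T,\mathcal Z)$.

For the converse, let $U(x_{1:T})=\max_{z\in\mathcal Z}\sum_t\mathbb 1\{z_t=x_t\}$. For shorter histories $h$, define recursively
$$
U(h)=\sup_A\frac{\sum_{a\in A}U(h,a)-1}{|A|},
$$
where $A$ ranges over finite nonempty subsets of $\mathcal X$. All these values lie in $[-T,T]$. Choosing a set within $\varepsilon$ of the supremum at every history produces a tree of value at least $U(\emptyset)-T\varepsilon$. Thus $U(\emptyset)\le\sup_{\mathcal T}\operatorname{val}(\mathcal T,\mathcal Z)$.

By definition, $\sum_{a\in A}(U(h,a)-U(h))\le1$ for every finite $A$. The numbers $\max\{U(h,a)-U(h),0\}$ therefore sum to at most $1$. At history $h$, let the learner use them as probabilities, placing any leftover mass on an arbitrary state. It is correct in round $t$ with probability at least $U(x_{1:t})-U(x_{1:t-1})$. Summing over $t$ shows that its regret is at most $U(\emptyset)$. ∎

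## C Proof of Theorem 6

The regret upper bounds follow from the dimension bounds by Theorem 2. We first prove two lemmas.

### C.1 Two lemmas

The first lemma restarts the dynamics from states along a shattered set. An *$(r,g)$-query* consists of a state $u$ and offsets $1\le i_1<\dots<i_r\le g$. Its answer under $f$ is $(f^{i_1}(u),\dots,f^{i_r}(u))$.

**Lemma 10 (Short windows).** *Suppose a deterministic learner responds to each $(r,g)$-query with a list of fewer than $2^r$ candidates, and then sees the answer. Suppose its list omits the answer at most $B$ times whenever all answers come from one $f\in\mathcal F$. Then $\mathrm D_T(\mathcal F)\le r(T/g+B+1)$.*

*Proof.* Let $\mathcal Z_T(\mathcal F,x_0)$ shatter $t_1<\dots<t_d$, and put $t_0=0$. Consider the windows $(t_{lr},\dots,t_{(l+1)r})$ for $0\le l<\lfloor d/r\rfloor$. Call a window *short* if $t_{(l+1)r}-t_{lr}\le g$. At most $T/g$ windows are not short.

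Process the windows in order, maintaining a set of trajectories that shatters the remaining times. At the start of a window, the state at time $t_{lr}$ has already been fixed. Applying Definition 1 $r$ times gives $2^r$ distinct choices for the next $r$ states, each of which preserves the invariant. If the window is short, pose the corresponding query and make a choice outside the learner's list. Otherwise, choose arbitrarily.

Some trajectory survives to the end, so all answers come from one $f\in\mathcal F$. There are therefore at most $B$ short windows, and $\lfloor d/r\rfloor\le T/g+B$. ∎

The second lemma is a halving argument over algebraic varieties. It uses Bézout's inequality (Heintz, 1983) in the following form. If $Y$ is an irreducible complex affine variety, and a polynomial of degree at most $\Delta$ does not vanish identically on $Y$, then the irreducible components of its zero set in $Y$ have dimension below $\dim Y$ and total degree at most $\Delta\deg Y$.

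**Lemma 11 (Algebraic halving).** *Let an unknown point $\theta$ lie in a disjoint union of spaces $\mathbb C^r$ with distinct dimensions $r\le p$. In each round, a learner sees a nonempty set of candidates. Each candidate comes with a system of polynomial equations of degree at most $\Delta\geq 1$ on each space, and $\theta$ satisfies the system of at most one candidate. After guessing, the learner is told this correct candidate, or that there is none. Then some deterministic learner errs in at most $p\log_2(2\Delta)+1$ of the rounds that have a correct candidate.*

*Proof.* Maintain a finite list of irreducible varieties whose union contains $\theta$, starting with the given spaces. Give $Y$ the weight $\deg(Y)(2\Delta)^{\dim Y}$. The total weight starts at no more than $2(2\Delta)^p$ and is always at least $1$.

Say that $Y$ *endorses* a candidate if the candidate's equations hold throughout $Y$. Discard every variety that endorses two candidates, since it cannot contain $\theta$. Guess a candidate with the largest endorsing weight.

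Suppose the guess is wrong and the correct candidate is $c$. Discard the varieties that endorse a candidate other than $c$. This removes at least half of the endorsing weight. If $Y$ endorses nothing, some equation of $c$ does not vanish identically on it. Replace $Y$ by the components of that equation's zero set in $Y$. By Bézout's inequality, they have at most half the weight of $Y$. Thus the total weight is at least halved, while the union still contains $\theta$. ∎

### C.2 Proof of part (i)

Fix $x_0\ne0$, since the other case is trivial, and let $z_t=A^tx_0$. Let $\chi$ be the monic polynomial of least degree with $\chi(A)x_0=0$. Its degree $r$ is at most $n$, and a real polynomial $h$ satisfies $h(A)x_0=0$ exactly when $\chi$ divides $h$. View $\chi$ as a point of $\mathbb C^r$.

We describe a deterministic learner that is asked for $z_t$ at increasing times and is told each answer. It keeps times $b_1,\dots,b_j$ whose answers form a basis for the span of all answers so far. For a new time $t$, its candidates are the vectors $c\in\mathbb R^j$, with the equations
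$$
X^t-\sum_{i=1}^jc_iX^{b_i}\equiv0\pmod\chi.
$$
These equations have degree at most $T$ in the coefficients of $\chi$, because multiplying a remainder by $X$ and reducing raises this degree by at most one. They hold for the true $\chi$ exactly when $z_t=\sum_ic_iz_{b_i}$. By linear independence, at most one candidate is correct.

The learner chooses $c$ by Lemma 11 and predicts $\sum_ic_iz_{b_i}$. A round without a correct candidate enlarges the basis, which happens at most $n$ times. The learner thus errs at most $n+n\log_2(2T)+1$ times. On a shattered set, a deterministic learner can be made to err at every time, with answers consistent with one trajectory. Hence $\mathrm D_T=O(n\log T)$.

For the lower bound, index the standard basis $\mathbf e_i$ modulo $n$ and take $x_0=\mathbf e_0$. For signs $w_0=1,w_1,\dots,w_{n-1}$, the linear map $w_i\mathbf e_i\mapsto w_{i+1}\mathbf e_{i+1}$ has trajectory $z_t=w_t\mathbf e_t$, with indices modulo $n$. Use $A_t=\{\mathbf e_0\}$ when $n$ divides $t$, and $A_t=\{\pm\mathbf e_t\}$ otherwise. Each nonzero residue occurs at least $T/(2n)$ times. By (6), this tree has value at least $(n-1)\sqrt{T/(16n)}\ge\sqrt{nT}/8$. ∎

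### C.3 Proof of part (ii)

Write $f_\theta=h_0+\sum_{l\le p}\theta_lh_l$. For fixed $u$ and $i\le g$, the coordinates of $f_\theta^i(u)$ are polynomials in $\theta$ of degree at most $1+q+\dots+q^{i-1}\le q^g$. Answer $(1,g)$-queries using Lemma 11, with candidates $y\in\mathbb R^n$ and equations $f^i_\theta(u)=y$. Lemma 10 gives
$$
\mathrm D_T\le T/g+p(1+g\log_2q)+2.
$$
If $T\ge p\log_2q$, take $g=\lceil\sqrt{T/(p\log_2q)}\rceil$. Otherwise, the trivial bound $\mathrm D_T\le T$ suffices. ∎

### C.4 Proof of part (iii)

Each $f$ in the class is a monotone polynomial on each part of a partition into at most $kq$ intervals. The preimage of an interval under a monotone map is an interval. By induction on $g$, there is therefore a partition into at most $(kq)^g$ intervals, on each of which $f,\dots,f^g$ are monotone polynomials of degree at most $\Delta:=q^g$.

We answer $(2,g)$-queries with lists of size at most two, keeping a separate record for each pair of offsets. If the query point $u$ is already in the record, repeat its answer. Otherwise, interpolate a polynomial map of degree at most $\Delta$ through the $\Delta+1$ nearest recorded points to the left of $u$, and list its value at $u$. Do the same on the right. Skip a side that has too few points.

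Suppose the interval containing $u$ already holds $2\Delta+1$ distinct recorded points. Then $\Delta+1$ of them lie on one side of $u$, and the interpolation from that side is correct. So each interval causes at most $2\Delta+1\le3q^g$ omissions for each pair of offsets. Lemma 10 applies with $r=2$ and
$$
B=\binom g2\cdot3q^g(kq)^g\le2g^2c^g,\qquad c:=kq^2.
$$
If $T\ge c^4$, take $g=\lfloor\ln T/(2\ln c)\rfloor$. Then
$$
\mathrm D_T=O\Big(\frac{T\ln c}{\ln T}+\sqrt T\ln^2T\Big)=O\Big(\frac{T\log(kq)}{\log T}\Big).
$$
If $T<c^4$, this bound follows from $\mathrm D_T\le T$. ∎

### C.5 Proof of part (iv)

It suffices to treat $n=2$, since further coordinates can be held fixed. For $\theta\in(0,1)$, let
$$
f_\theta(a,h)=\begin{cases}(a+h,\;h/2)&\text{if }a<\theta,\\ (a-h,\;h/2)&\text{if }a\ge\theta,\end{cases}
$$
and start from $x_0=(1/2,1/4)$. We claim that whenever the current state is $(a,h)$, every $\theta\in(a-2h,a+2h)$ is consistent with the past. This holds initially. The thresholds in $(a,a+2h)$ lead to $(a+h,h/2)$, and those in $(a-2h,a)$ lead to $(a-h,h/2)$. Both successors are thus possible, and both preserve the claim. Hence $[T]$ is shattered, and Theorem 2 gives $\mathrm R_T\ge T/2$. ∎
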